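\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{slem}{Lemma}
\renewcommand{\theslem}{S.\arabic{slem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}

\begin{document}
\title{Optimal Distributional Approximation for Inverse Probability Weighting without Regular Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
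\noindent Inverse probability weighting (IPW) estimators can be far from Gaussian when some probability weights are near zero. Ma and Wang (2020) derive their limits and justify subsampling, for a fixed distribution whose weights have a regularly varying tail. We replace regular variation by two inequalities, under which no limit need exist, and construct a full-sample bootstrap that is uniformly valid. For known weights we bound its Kolmogorov error in finite samples. A matching lower bound shows that this accuracy is minimax optimal, up to a constant factor, near every admissible weight distribution and for light, moderate and heavy trimming. The bootstrap uses the probability weights of the untreated units, and we show that these cannot be dispensed with. For the untrimmed estimator with tail index below two, subsampling is not uniformly consistent, and without regular variation it can fail at a fixed distribution. Our bootstrap converges at a polynomial rate in both situations. We also prove consistency with estimated weights.
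\end{abstract}

\section{Introduction}

Small probability weights are a familiar obstacle to inference with inverse probability weighting (IPW). They can make the variance infinite and the convergence rate slower than $\sqrt n$ (Khan and Tamer, 2010), while trimming them introduces a bias. With outcome $Y_i$, binary treatment $D_i$, probability weight $e_i=e(X_i)=\Prob[D_i=1|X_i]$ and threshold $b\ge0$, the estimator and its target are
\[
\hat\theta_{n,b}=\frac1n\sum_{i=1}^n\frac{D_iY_i}{e_i}\I_{e_i\ge b},\qquad \theta_0=\E\Big[\frac{DY}{e(X)}\Big].
\]
Ma and Wang (2020), henceforth MW, assume that $\Prob[e(X)\le x]$ varies regularly at zero with index $\gamma_0-1$. Their Theorem 1 gives a Gaussian, stable or other infinitely divisible limit, according to $\gamma_0$ and $b$. Their Theorem 4 shows that subsampling a bias-corrected, Studentized statistic is consistent. Both results concern one fixed distribution, and neither bounds the approximation error.

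In this paper we determine how accurately the distribution
\[
H_n(z)=\Prob[\hat\theta_{n,b}-\theta_0\le z]
\]
can be estimated. When the weights are heavy-tailed, the untrimmed estimator is driven by a handful of treated units, too few to reveal their own distribution. However, for each treated unit with weight near $x$, the sample contains about $1/x$ untreated units with similar weights. Our bootstrap uses these units to generate new extreme observations.

We obtain three results. First, the bootstrap is uniformly valid without regular variation (Theorem \ref{thm:valid}). For known weights, our conditions are strictly weaker than those of MW's Theorem 4.

Second, and this is our main result, the bootstrap attains the minimax rate for estimating $H_n$ (Theorems \ref{thm:upper} and \ref{thm:lower}). One formula gives this rate for all admissible tails and thresholds. For example, let $\Prob[e(X)\le x]\asymp x^{\gamma_0-1}$ with $\gamma_0<2$, and let the outcome distribution have smoothness $\beta$ as a function of the weight. Then the optimal Kolmogorov error for the untrimmed estimator is of order
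\[
n^{-\beta/(2\beta+\gamma_0)}+n^{-1/(2\gamma_0)},
\]
and it is attained without knowledge of $\gamma_0$.

Third, in the same example every method that discards the weights of the untreated units has a worst-case error bounded away from zero (Theorem \ref{thm:sub}). Subsampling is such a method. Hence MW's Theorem 4 cannot be made uniform, and it becomes false if regular variation is replaced by two-sided polynomial bounds.

The closest work besides MW is Heiler and Kazak (2021), who justify an $m$-out-of-$n$ bootstrap for untrimmed IPW and doubly robust estimators. Avella Medina, Davis and Samorodnitsky (2025) obtain non-Gaussian limits for quantile effects. Both papers assume regular variation. Another line of work modifies the estimator so that it becomes asymptotically Gaussian (Sasaki and Ura, 2022; Chaudhuri and Hill, 2024; Ma, Sant'Anna, Sasaki and Ura, 2026; Orihara, Komukai and Li, 2026). In particular, Dorn (2026) proves uniform validity of doubly robust $t$-statistics under polynomial tail bounds, with thresholds large enough to restore normality. Our results also cover the thresholds at which normality fails. Armstrong and Koles\'ar (2021) and Mou, Ding, Wainwright and Bartlett (2023) study optimal estimation of the treatment effect itself, which is a different problem. To our knowledge, optimal rates for estimating $H_n$ under weak overlap have not been obtained before.

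Our optimality criterion follows Beran (1982), who shows that the bootstrap is asymptotically minimax for regular, asymptotically Gaussian statistics. For heavy-tailed means the ordinary bootstrap fails (Athreya, 1987), and resampling fewer observations can be inaccurate (Hall and Jing, 1998). Failures of uniformity in related problems are documented by Andrews and Guggenberger (2010) and Khan and Nekipelov (2024). The ingredients of our algorithm also have precedents. Davidson and Flachaire (2007) and Cornea-Madeira and Davidson (2015) resample heavy tails from a fitted parametric model. Adusumilli (2018) redraws treatments from the propensity score to bootstrap matching estimators. The local polynomial bias estimate is due to MW.

Section 2 gives the assumptions and the convergence rate of the estimator. Section 3 presents the bootstrap and the main theorems. Section 4 evaluates the rates for polynomial tails, and Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

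\section{Large-Sample Properties}

The observations $(Y_i,D_i,X_i)$, $i\le n$, are i.i.d., and $e=e(X)\in(0,1]$ is known until Section 3.4. Let $Q_x$ be the distribution function of $Y$ given $e=x$ and $D=1$, and let $\mu_j(x)$ be its $j$-th moment. Define
\[
F(x)=\Prob[e\le x],\qquad G(x)=\E[e\I_{e\le x}]=\Prob[D=1,e\le x].
\]
The trimming bias is $\B=-\E[\mu_1(e)\I_{e<b}]$.

We fix $K\ge10$, $q>2$, $\beta>0$ and an integer $p\ge0$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on these four numbers. Throughout, $n\ge2K$. The threshold is nonrandom, may depend on $n$, and satisfies $0\le b\le b_0=1/(2K^2)$.

\subsection{Tail Behavior}

\begin{assumption}[Tail Inequalities]\label{a:tail}
For all $x\in(0,1]$, $F(x)\le KF(x/2)$ and $xF(x)\le KG(x)$.
\end{assumption}

The first inequality is a doubling condition. The second says that $\Prob[D=1|e\le x]\ge x/K$. Both hold for some $K$ if $F$ varies regularly with index $\gamma_0-1>0$, because then $F(x)/F(x/2)\to2^{\gamma_0-1}$ and, by Karamata's theorem, $G(x)/(xF(x))\to1-1/\gamma_0$. They also hold whenever $F(x)\asymp x^{\gamma_0-1}$, since $G(x)\ge\lambda x(F(x)-F(\lambda x))$ for $\lambda\in(0,1)$.

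\begin{remark}[Discrete Covariates]
Consider the Logit model $e(X)=1/(1+2^X)$ with an integer covariate satisfying $\Prob[X\ge j]=2^{-j(\gamma_0-1)}$, $j\ge0$. Here $F(x)\asymp x^{\gamma_0-1}$, so Assumption \ref{a:tail} holds. Regular variation fails, because $F$ jumps by a fixed factor at every atom.\quad$\parallel$
\end{remark}

\begin{assumption}[Conditional Moments]\label{a:mom}
$\int|y|^qQ_x(\dd y)\le K$ for all $x$, and $\mu_2(x)\ge1/K$ for $x\le1/K$.
\end{assumption}

The outcome may be discrete. To measure how its distribution changes with the weight, let $\|f\|=\int(1+|y|)|f(y)|\dd y$, write $\mathsf O(y)=\I_{y\ge0}$, and set
\[
\omega(h)=\inf_{\|f_0\|,\dots,\|f_p\|<\infty}\ \sup_{0<x\le h}\Big\|Q_x-\mathsf O-\sum_{j=0}^px^jf_j\Big\|,\qquad
\omega_1(h)=\inf_{a_0,\dots,a_p}\ \sup_{0<x\le h}\Big|\mu_1(x)-\sum_{j=0}^pa_jx^j\Big|.
\]
Since $\mu_1(x)=\int(\mathsf O-Q_x)$, we have $\omega_1\le\omega\lesssim1$. The next assumption is used only for rates.

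\begin{assumption}[Smoothness]\label{a:smooth}
$q>4$, and $\omega(h)\le Kh^\beta$ for all $h\in(0,1]$.
\end{assumption}

The bound on $\omega$ holds for some $K$ if $x\mapsto Q_x$ is H\"older of order $\beta\le p+1$ in the norm $\|\cdot\|$. For a binary outcome it restricts only $\mu_1$.

\subsection{Convergence Rate}

The function
\[
M(v)=n\E\big[(v\wedge v^2/e)\I_{e\ge b}\big],\qquad v>0,
\]
increases continuously and strictly from $0$ to $\infty$. Let $u=u_{n,b}$ solve $M(u)=1$.

\begin{lem}[Scale of the IPW Estimator]\label{lem:scale}
Under Assumptions \ref{a:tail} and \ref{a:mom}, $u\le\sqrt{2K/n}$. The variable $S=nu(\hat\theta_{n,b}-\theta_0-\B)$ satisfies $\E|S|\lesssim1$ and
\[
\sup_z\Prob[z\le S\le z+\delta]\lesssim\delta+u\qquad\text{for all }\delta\ge0.
\]
\end{lem}

Thus $nu$ is the exact convergence rate around $\theta_0+\B$, and $1/u$ plays the role of MW's normalizing sequence $a_{n,b_n}$. We will not need $S$ to converge in distribution.

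\section{Robust Inference}

\subsection{Resampling and Bias Correction}

\begin{algo}[Bootstrap with Redrawn Treatments]\label{algo}
Choose a bandwidth $h\in(0,1]$.

\noindent\textbf{Step 1}. Among treated units with $e_j\le h$, regress $Y_j$ by least squares on a polynomial of degree $p$ in $e_j$. Do the same for $\I_{Y_j\le y}$, for each $y$. Call the fitted functions $\hat\mu(x)$ and $\tilde Q_x(y)$. Let $\hat Q_x$ be a distribution function closest to $\tilde Q_x$ in $\|\cdot\|$. If the design is singular, set $\hat\mu=0$ and $\hat Q_x=\mathsf O$.

\noindent\textbf{Step 2}. Estimate the bias by
\[
\hat\B=-\frac1n\sum_{i=1}^n\I_{e_i<b}\Big(\hat\mu(e_i)\I_{e_i\le h}+\frac{D_iY_i}{e_i}\I_{e_i>h}\Big).
\]
\textbf{Step 3}. Draw $I$ uniformly from $\{1,\dots,n\}$. If $e_I>h$, set $(D^\star,Y^\star)=(D_I,Y_I)$. Otherwise draw $D^\star\sim\mathrm{Bernoulli}(e_I)$ and $Y^\star\sim\hat Q_{e_I}$ independently. Put $Z^\star=D^\star Y^\star e_I^{-1}\I_{e_I\ge b}$.

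\noindent\textbf{Step 4}. With $n$ independent copies of $Z^\star$, and with $\Prob^\star$ and $\E^\star$ conditional on the data, let
\[
\hat H_n(z)=\Prob^\star\Big[\frac1n\sum_{i=1}^n(Z_i^\star-\E^\star Z^\star)+\hat\B\le z\Big].
\]
Report $\mathrm{CI}=[\hat\theta_{n,b}-\hat H_n^{-1}(1-\alpha/2),\ \hat\theta_{n,b}-\hat H_n^{-1}(\alpha/2)]$.\quad$\parallel$
\end{algo}

Step 1 combines local estimation of a conditional distribution (Hall, Wolff and Yao, 1999) with monotonization (Chernozhukov, Fern\'andez-Val and Galichon, 2009). By Jensen's inequality, $\hat Q_x$ can be taken to jump only at the observed outcomes. It then solves a finite linear program, in which we break ties lexicographically. For $p=0$ it is the empirical distribution of the local outcomes. For $b\le h$, Step 2 is MW's bias estimate. Resamples have size $n$, so the unknown convergence rate does not have to be removed by Studentization.

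Write $\Delta_n=\sup_z|\hat H_n(z)-H_n(z)|$.

\begin{thm}[Uniform Validity]\label{thm:valid}
Let the distribution of the data, $b$ and $h$ all depend on $n$, with Assumptions \ref{a:tail} and \ref{a:mom} holding for each $n$. Suppose
\[
nG(h)\to\infty,\qquad\omega(h)\to0,\qquad G(b)/G(h)\to0,\qquad nG(b)\,\omega_1(h)^2\to0.
\]
Then $\Delta_n\to0$ in probability and $\Prob[\theta_0\in\mathrm{CI}]\to1-\alpha$.
\end{thm}

\begin{remark}[Comparison with MW]
The conditions of MW's Theorem 4 with known weights imply ours. They assume that $Q_x$ has bounded moments of some order $q>2$ and converges weakly, as $x\downarrow0$, to a distribution with positive variance. This gives Assumption \ref{a:mom} and, by dominated convergence, $\omega(h)\to0$ as $h\to0$. They also assume $\mu_1\in C^{p+1}$ and $nh^{2p+3}F(h)\asymp1$, so $\omega_1(h)^2=O(h^{2p+2})$ and $nG(h)\asymp h^{-2p-2}\to\infty$. Finally, their condition $nb^{2p+3}F(b)\to0$ forces $b/h\to0$, and hence $G(b)/G(h)\to0$.\quad$\parallel$
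\end{remark}

\subsection{Bandwidth Selection and Optimal Accuracy}

Among the bandwidths $1,\frac12,\frac14,\dots$, let $h^\dagger$ be the smallest with $h^{2\beta}nG(h)\ge1$. Let $\hat h$ be the smallest with
\[
h^{2\beta}\sum_{i=1}^nD_i\I_{e_i\le h}\ge1,
\]
and put $\hat h=1$ if there is none. This is the usual balance of bias and variance for a degenerate design (Ga\"iffas, 2005), which MW also use. Define
\[
w(x)=\I_{x<b}+(1\wedge u/x)\I_{x\ge b},\qquad W(x)=\E[w(e)\I_{e\le x}],
\]
and
\begin{equation}\label{eq:rate}
r_n(F,b)^2=nu^2\left\{\frac{W(h^\dagger)^2}{G(h^\dagger)}+\E[w(e)^2]+\E\Big[\frac{w(e)^2}{e}\I_{e>h^\dagger}\Big]\right\}.
\end{equation}
The function $w$ measures how much units with weight $x$ affect $H_n$. The three terms are the costs of estimating the outcome distribution below $h^\dagger$, the weight distribution, and the outcome distribution above $h^\dagger$.

\begin{thm}[Finite-Sample Accuracy]\label{thm:upper}
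Under Assumptions \ref{a:tail}--\ref{a:smooth}, Algorithm \ref{algo} with $h=\hat h$ satisfies
\[
\E\Delta_n\le Cr_n(F,b),\qquad\big|\Prob[\theta_0\in\mathrm{CI}]-(1-\alpha)\big|\le Cr_n(F,b)^{1/2}.
\]
Moreover, $r_n(F,0)\lesssim n^{-\beta/(4\beta+2)}$, and for $b\le h^\dagger$,
\[
r_n(F,b)^2\lesssim\frac{1+nG(b)}{nG(h^\dagger)}+(b\vee u).
\]
\end{thm}

For the converse, let $F$ be any distribution satisfying Assumption \ref{a:tail} with $K/4$ in place of $K$. Let $\mathcal P(F)$ consist of the data distributions that satisfy Assumptions \ref{a:mom} and \ref{a:smooth} and whose weight distribution has a density between $1/2$ and $2$ with respect to $F$. Each of them satisfies Assumption \ref{a:tail}.

\begin{thm}[Minimax Optimality]\label{thm:lower}
For all $n\ge C$, every such $F$ and every $b\in[0,b_0]$,
\[
\inf_{\tilde H}\ \sup_{P\in\mathcal P(F)}\E_P\sup_z|\tilde H(z)-H_n(z)|\ \asymp\ 1\wedge r_n(F,b).
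\]
The infimum is over all estimators, including those that know $F$. Algorithm \ref{algo} with $h=\hat h$ attains this order.
\end{thm}

Three features deserve comment. First, the bounds match with no logarithmic gap. Second, they match near each $F$ separately, so one algorithm adapts to every admissible tail. Third, the lower bound uses only binary outcomes with a $\beta$-H\"older regression function. Assuming bounded outcomes or global smoothness would therefore not improve the rate.

\subsection{Limits of Subsampling}

Call an estimator \emph{treated-only} if it is a possibly randomized function of $(D_i,D_iX_i,D_iY_i)_{i\le n}$. With known weights and $b=0$, this covers subsampling, the $m$-out-of-$n$ bootstrap, and any stable approximation fitted to the summands $D_iY_i/e_i$.

\begin{thm}[Necessity of the Untreated Units]\label{thm:sub}
Let $b=0$ and let $F$ be as in Theorem \ref{thm:lower}. For $n\ge C$, every treated-only estimator $\tilde H_n$ satisfies
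\[
\sup_{P\in\mathcal P(F)}\E_P|\tilde H_n(0)-H_n(0)|\ge c\,nG(u).
\]
If $\liminf_nnG(u)>0$, then for every sequence of treated-only estimators there is a single $P\in\mathcal P(F)$ with $\limsup_n\E_P|\tilde H_n(0)-H_n(0)|>0$.
\end{thm}

Studentization does not help, because it leaves the sign of $\hat\theta_{n,0}-\theta_0$ unchanged. If $F(x)=x^{\gamma_0-1}$ with $\gamma_0<2$, then $nG(u)\asymp1$. The first claim is proved with two distributions that agree with $F$ near zero and satisfy MW's assumptions. Their subsampling approximation is therefore not uniformly consistent within their own model. The second claim shows that it fails at a fixed distribution with $\Prob[e\le x]\asymp x^{\gamma_0-1}$.

\subsection{Estimated Probability Weights}

Now let $\hat e_i\in(0,1]$ be estimated weights.

\begin{assumption}[First Step]\label{a:first}
(i) With probability tending to one, $\max_i|\hat e_i/e_i-1|\le\delta_n$, where $\delta_n^2(1+nG(b))\to0$.
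(ii) $F((1+\delta)x)-F(x)\le K\delta F(x)$ for $x,\delta\in(0,1)$.
(iii) For some $\psi_i=\psi(D_i,X_i)$ with mean zero and finite variance, such that $DY/e+\psi$ is not constant,
\[
\frac1n\sum_{i=1}^nD_iY_i\Big(\frac1{\hat e_i}-\frac1{e_i}\Big)\I_{e_i\ge b}=\frac1n\sum_{i=1}^n\psi_i+\op(n^{-1/2}),
\]
and there are estimates $\hat\psi_i$ with $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=\op(1)$.
\end{assumption}

Parts (i) and (iii) are high-level counterparts of MW's first-step conditions. For a root-$n$ consistent Logit fit with sub-exponential covariates, one can take $\delta_n=\log^2(n)/\sqrt n$. Part (ii), which MW do not impose, limits the number of units that estimation error moves across $b$ or $h$.

\begin{prop}[Validity with Estimated Weights]\label{prop:est}
Fix the distribution of the data and let $h\to0$. Suppose Assumption \ref{a:first} and the conditions of Theorem \ref{thm:valid} hold. Use $\hat e_i$ in both the estimator and Algorithm \ref{algo}, and replace $Z^\star$ by $Z^\star+\hat\psi_I$. Then the conclusions of Theorem \ref{thm:valid} hold for the two-step estimator.
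\end{prop}

\section{Illustration with Polynomial Tails}

\begin{cor}[Explicit Rates]\label{cor}
Let $F(x)\asymp x^{\gamma_0-1}$ with $\gamma_0>1$. Here constants may also depend on $\gamma_0$ and on the constants in this relation. If $\gamma_0<2$ and $\bar b=b\vee n^{-1/\gamma_0}$, then
\[
1\wedge r_n(F,b)\asymp1\wedge\Big\{(n\bar b^{\gamma_0})^{1/2}\,n^{-\beta/(2\beta+\gamma_0)}+\bar b^{1/2}\Big\}.
\]
Without trimming,
\[
r_n(F,0)\asymp\begin{cases}
n^{-\beta/(2\beta+\gamma_0)}+n^{-1/(2\gamma_0)},&1<\gamma_0<2,\\
n^{-\beta/(2\beta+2)}+n^{-1/4}(\log n)^{-3/4},&\gamma_0=2,\\
n^{-(\beta+\gamma_0-2)/(2\beta+\gamma_0)}+n^{-(\gamma_0-1)/4},&2<\gamma_0<4,\\
(\log(n)/n)^{1/2},&\gamma_0=4,\\
n^{-1/2},&\gamma_0>4.
\end{cases}
\]
\end{cor}

The corollary has three consequences. First, for $\gamma_0<2$, uniformly consistent estimation of $H_n$ is possible if and only if $nb^{2\beta+\gamma_0}\to0$. With $\beta=p+1$ this is MW's sufficient condition $nb^{2p+3}F(b)\to0$, which is therefore also necessary for this purpose. Second, for $\gamma_0<2$ and $b=0$, smoothness beyond $\beta=\gamma_0/(2\gamma_0-2)$ brings no gain. The limiting factor is then the number of untreated units with weight of order $n^{-1/\gamma_0}$, which is of order $n^{1/\gamma_0}$. Third, at $\gamma_0=2$ we have $nG(u)\asymp1/\log n$. Treated-only methods are then at best logarithmically accurate, while our error is polynomially small.

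\section{Conclusion}

The distribution of the IPW estimator can be estimated uniformly, and at the optimal rate, whether or not it has a limit. In the heavy-tailed case this is made possible by the weights of the untreated units.

Our optimality result concerns the distribution of the unstudentized error, for known weights, a nonrandom threshold and a given smoothness $\beta$. We do not claim that the coverage bound in Theorem \ref{thm:upper} is sharp, or that IPW intervals are the shortest available. With estimated weights we prove consistency only, and the optimal rate remains open.

\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}

\subsection*{S.1\quad Preliminaries}

We use four standard results.
\begin{itemize}
\item[(T1)] For any random variable $V$ and $\delta>0$, $\sup_z\Prob[z\le V\le z+\delta]\lesssim\delta\int_0^{1/\delta}|\E\exp(\ii tV)|\dd t$ (Petrov, 1975, Chapter III).
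\item[(T2)] For any $V,V'$ and $T>0$, the Kolmogorov distance between their laws is at most
\[
C\int_0^T|\E\exp(\ii tV')-\E\exp(\ii tV)|\frac{\dd t}t+C\sup_z\Prob[z\le V\le z+1/T]
\]
(Petrov, 1975, Chapter V, Theorem 1).
\item[(T3)] For independent centered real $\xi_i$ and $s\in[1,2]$, $\E|\sum\xi_i|^s\le2\sum\E|\xi_i|^s$ (von Bahr and Esseen, 1965).
\item[(T4)] Suppose two laws of one observation have $\chi^2$ divergence at most $1/n$, and their parameter values are at distance $d$. Then the two expected errors of any estimator based on $n$ observations sum to at least $cd$ (Tsybakov, 2009, Chapter 2).
\end{itemize}
Write $L=2K$, $w_0(x)=w(x)\I_{x\ge b}$, $w_1(x)=\I_{x<b}$, $Z=DYe^{-1}\I_{e\ge b}$ and $m=\E Z$. Functions inside $\E$ are evaluated at $e$, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. From the definition of $M$,
\begin{equation}\label{eq:M}
nu\E[w_0]=1,\qquad t\le M(tu)\le t^2\quad(t\ge1).
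\end{equation}
Assumption \ref{a:tail} gives $\Prob[D=0]\ge F(1/2)/2\ge1/(2K)$ and $\Prob[e\ge b]\ge G(1)-b\ge1/(2K)$. Hence $M(v)\ge nv^2/(2K)$ for $v\le1$, and $u\le\sqrt{2K/n}\le1$. In particular $w\ge u$. Note also that $w$ is nonincreasing.

\begin{slem}\label{s:tail}
Let Assumption \ref{a:tail} hold.

(a) For $0<x\le y\le1$, we have $G(x)\asymp xF(x)$, $G(x)\le K(x/y)G(y)$, $G(2x)\lesssim G(x)$ and $G(x)\gtrsim x^C$. If $Lx\le1$, then $G(Lx)\ge2G(x)$ and $\Prob[x<e\le Lx]\gtrsim F(x)$.

(b) For $A\ge1$ and $0<v\le b_0/A$, $M(v)\lesssim Anv^2\E[e^{-1}\I_{b\vee Av\le e\le1/K}]$.

(c) $nuw_0(x)F(x)\lesssim1$ for all $x\in(0,1]$. Also $nu^2F(b)\lesssim b\vee u$ and $nuF(b)\lesssim(1+nG(b))^{1/2}$.
\end{slem}

\begin{proof}
(a) Use $G(x)\le xF(x)\le xF(y)\le K(x/y)G(y)$ and the doubling of $F$. For the last claim, $\Prob[x<e\le Lx]\ge(G(Lx)-G(x))/(Lx)\ge G(x)/(Lx)$.

(b) Put $y=b\vee Av$, so that $Ly\le1/K$, and call the expectation $V$. By (a), $V\gtrsim F(y)/y$ and $V\ge G(1/K)-G(y)\gtrsim1$. Weights in $[y,1/K]$ contribute $nv^2V$ to $M(v)$, and weights above $1/K$ contribute at most $Knv^2$. Weights in $[b,y)$ occur only if $y=Av$, and they contribute at most $nvF(y)=Anv^2F(y)/y$.

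(c) For $b\le x\le1/L$, \eqref{eq:M} and (a) give $1\ge nuw_0(Lx)\Prob[x<e\le Lx]\gtrsim nuw_0(x)F(x)$. For $x>1/L$, compare with $x=1/L$. Taking $x=b$ gives the second claim, and also the third when $b\le u$. When $b>u$, $(nuF(b))^2\lesssim nbF(b)\lesssim nG(b)$.
\end{proof}

For a function $g(x,y)$, write $\mathsf Pg=\E[Dg(e,Y)]$ and $\hat{\mathsf P}g=\E^\star[D^\star g(e_I,Y^\star)]$. Let $\phi$ be the characteristic function of $Z-m$. Let $\hat m=\E^\star Z^\star$, and let $\hat\phi$ be the conditional characteristic function of $Z^\star-\hat m$.

\begin{proof}[Proof of Lemma \ref{lem:scale}]
We have $S=u\sum_i(Z_i-m)$ and
\begin{equation}\label{eq:trunc}
n\E[|uZ|\wedge(uZ)^2]\lesssim M(u)=1.
\end{equation}
Split each summand at $|uZ|=1$. Bounding the small parts in $L^2$ and the large parts in $L^1$ gives $\E|S|\lesssim1$.

From now on fix $A\ge1$ with $KA^{2-q}\le1/(2K)$. Then $\int_{|y|\le A}y^2Q_x(\dd y)\ge1/(2K)$ for $x\le1/K$. Put
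\[
g_v(x,y)=(1-\cos(vy/x))\I_{x\ge b\vee Av},\qquad T_0=b_0/(Au).
\]
Since $1-\cos z\ge z^2/3$ for $|z|\le1$, Lemma \ref{s:tail}(b) gives a constant $c_1>0$ with
\begin{equation}\label{eq:cos}
n\mathsf Pg_{tu}\ge c_1M(tu)\ge c_1t,\qquad1\le t\le T_0.
\end{equation}
If $Z'$ is an independent copy of $Z$, then
\begin{equation}\label{eq:sym}
1-|\phi(v)|^2=\E[1-\cos v(Z-Z')]\ge\Prob[D=0]\,\mathsf Pg_v.
\end{equation}
Therefore $|\phi(tu)|^{n-1}\le\exp(-ct)$ for $1\le t\le T_0$. Now apply (T1) with $\delta\vee T_0^{-1}$ in place of $\delta$. The same bound holds for a sum of $n-1$ terms.
\end{proof}

\subsection*{S.2\quad Estimation Error}

In this section Assumptions \ref{a:tail} and \ref{a:mom} hold, $h$ is nonrandom, and $k=nG(h)\ge1$. Set $s=2$ if $q>4$, and $s=(q+2)/4$ otherwise, so that $1<s\le2$ and $2s<q$. Put
\[
\eps=\omega(h)+k^{1/s-1},\qquad\eps_1=\omega_1(h)+k^{-1/2}.
\]
Both are $\lesssim1$. Let $\mathcal D$ be the $\sigma$-field generated by $(e_i,D_i)_{i\le n}$.

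\begin{slem}\label{s:lp}
There are an event $\cG\in\mathcal D$ with $\Prob[\cG^c]\lesssim\exp(-ck)$ and random variables $\hat\eps,\hat\eps_1$ such that, on $\cG$, $\Prob^\star[D^\star=0]\ge1/(4K)$ and
\[
\sup_{x\le h}\big(\|\tilde Q_x-Q_x\|\vee\|\hat Q_x-Q_x\|\big)\le\hat\eps,\qquad\sup_{x\le h}|\hat\mu(x)-\mu_1(x)|\le\hat\eps_1,
\]
with $\E[\hat\eps^s|\mathcal D]\lesssim\eps^s$ and $\E[\hat\eps_1^2|\mathcal D]\lesssim\eps_1^2$.
\end{slem}

\begin{proof}
Let $\mathcal N=\{j:D_j=1,e_j\le h\}$, $\mathbf p(z)=(1,z,\dots,z^p)'$ and $\Gamma=\sum_{j\in\mathcal N}\mathbf p(e_j/h)\mathbf p(e_j/h)'$. Consider the separated intervals $(L^{-2l-1},L^{-2l}]$, $l=0,\dots,p$. By Lemma \ref{s:tail}(a), a unit is treated and has $e/h$ in any given one of them with probability $\gtrsim G(h)$. By Lagrange interpolation, a polynomial of degree $p$ with unit coefficient vector has modulus at least $c$ throughout one of these intervals. Hence $\lambda_{\min}(\E\Gamma)\gtrsim k$.

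Let $\cG$ be the event that $\lambda_{\min}(\Gamma)\ge ck$, $|\mathcal N|\le2k$ and $\Prob^\star[D^\star=0]\ge1/(4K)$. The last quantity is an average of i.i.d.\ variables in $[0,1]$ with mean $\Prob[D=0]$. Hoeffding's inequality for this average and Bernstein's inequality for the entries of $\Gamma$ bound $\Prob[\cG^c]$.

On $\cG$, the regression weights $\ell_j(x)=\mathbf p(x/h)'\Gamma^{-1}\mathbf p(e_j/h)$ reproduce polynomials of degree $p$, and $\sum_j|\ell_j(x)|\lesssim1$ for $x\le h$. Thus
\[
\sup_{x\le h}\|\tilde Q_x-Q_x\|\lesssim\omega(h)+\frac1k\sum_{l=0}^p\Big\|\sum_{j\in\mathcal N}(e_j/h)^l(\I_{Y_j\le\cdot}-Q_{e_j})\Big\|.
\]
Conditionally on $\mathcal D$, Minkowski's inequality and (T3) bound the $L^s$ norm of the last term by
\[
\frac Ck\int(1+|y|)\{k(1\wedge|y|^{-q})\}^{1/s}\dd y\lesssim k^{1/s-1}.
\]
Since $Q_x$ is itself a distribution function, $\|\hat Q_x-Q_x\|\le2\|\tilde Q_x-Q_x\|$. The argument for $\hat\mu$ is the same, using variances.
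\end{proof}

For a bounded function $a\ge0$, define
\[
\mathcal R_s(a,\eps)=\eps\E[a\I_{e\le h}]+n^{1/s-1}\big\{\E[a^s]+\E[a^se^{1-s}\I_{e>h}]\big\}^{1/s}.
\]
Put $\rho_0=nu\mathcal R_s(w_0,\eps)$ and $\rho_1=nu\mathcal R_2(w_1,\eps_1)$.

\begin{slem}\label{s:lin}
Suppose $g(x,0)=0$ and $|\partial_yg(x,y)|\le(1+|y|)a(x)/x$. Then $\|(\hat{\mathsf P}g-\mathsf Pg)\I_\cG\|_s\lesssim\mathcal R_s(a,\eps)$. In addition, $nu\|(\hat\B-\B)\I_\cG\|_2\lesssim\rho_1$.
\end{slem}

\begin{proof}
The variables
\[
\xi_i(g)=\I_{e_i\le h}\,e_i\!\int g(e_i,y)Q_{e_i}(\dd y)+\I_{e_i>h}D_ig(e_i,Y_i)
\]
are i.i.d.\ with mean $\mathsf Pg$, and
\begin{equation}\label{eq:dec}
n\hat{\mathsf P}g=\sum_i\xi_i(g)+\sum_{i:e_i\le h}e_i\int g(e_i,y)(\hat Q_{e_i}-Q_{e_i})(\dd y).
\end{equation}
Since $|g|\lesssim(1+y^2)a(x)/x$ and $2s<q$,
\begin{equation}\label{eq:xi}
\E|\xi_i(g)|^s\lesssim\E[a^s]+\E[a^se^{1-s}\I_{e>h}].
\end{equation}
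Thus (T3) controls the first sum. Integration by parts bounds the second sum on $\cG$ by $\hat\eps\sum_ia(e_i)\I_{e_i\le h}$. Condition on $\mathcal D$, apply Lemma \ref{s:lp}, and apply (T3) to $\sum_ia(e_i)\I_{e_i\le h}$ after centering. This proves the first claim.

For the second, decompose $-n\hat\B$ in the same way with $g=(y/x)\I_{x<b}$. Now $\xi_i(g)$ satisfies \eqref{eq:xi} with $s=2$ and $a=w_1$, and the remainder is at most $\hat\eps_1\sum_iw_1(e_i)\I_{e_i\le h}$.
\end{proof}

We now pass to characteristic functions. Let $f(z)=\exp(\ii z)-1-\ii z$, so that $|f(z)|\le2(|z|\wedge z^2)$ and $|f'(z)|\le2\wedge|z|$. Put $J(v)=\E f(vZ)$ and $\hat J(v)=\E^\star f(vZ^\star)$.

Lemma \ref{s:lin} applies to $f(tuy/x)\I_{x\ge b}$ with $a=2(t+t^2)uw_0$. It applies to $(y/x)\I_{x\ge b}$ both with $a=w_0/u$ and with $a=1$. Since $nh\ge k\ge1$, we obtain for $t>0$
\begin{equation}\label{eq:J}
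n\|(\hat J-J)(tu)\I_\cG\|_s\lesssim(t+t^2)\rho_0,\qquad nu^2\|(\hat m-m)\I_\cG\|_s\lesssim\rho_0,\qquad\|(\hat m-m)\I_\cG\|_s\lesssim1.
\end{equation}
Next, $\phi(v)=\exp(-\ii vm)(1+\ii vm+J(v))$, and likewise for $\hat\phi$. The derivative of $\exp(-\ii z)(1+\ii z)$ has modulus $|z|$. Also $|m|\lesssim1$ and $|J(v)|\lesssim v$. Hence
\begin{equation}\label{eq:phi}
n|(\hat\phi-\phi)(tu)|\lesssim n|(\hat J-J)(tu)|+t^2nu^2|\hat m-m|(1+|\hat m-m|).
\end{equation}
Finally, (T2) and Lemma \ref{lem:scale} give, for every $T>0$,
\begin{equation}\label{eq:smooth}
\Delta_n\lesssim\int_0^T|\hat\phi(tu)^n-\phi(tu)^n|\frac{\dd t}t+\frac1T+u+nu|\hat\B-\B|.
\end{equation}

\subsection*{S.3\quad Proof of Theorem \ref{thm:valid}}

Lemma \ref{s:tail}(c) gives
\begin{equation}\label{eq:kappa}
\sup_{x>h}uw_0(x)/x\lesssim k^{-1}\wedge(u/h)^2.
\end{equation}
Since $nu\E[w_0]=1$, the first term of $\rho_0$ is at most $\eps$. The $s$-th power of its second term is
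\[
nu^s\E[w_0^s]+nu\E\big[w_0(uw_0/e)^{s-1}\I_{e>h}\big]\lesssim u^{s-1}+k^{1-s}.
\]
Thus $\rho_0\to0$. The condition $G(b)/G(h)\to0$ implies $b/h\to0$ by Lemma \ref{s:tail}(a). Part (c) of that lemma then gives
\[
\rho_1\lesssim(1+nG(b))^{1/2}\eps_1+(b\vee u)^{1/2}\to0.
\]
For fixed $T$, use $|\hat\phi^n-\phi^n|\le n|\hat\phi-\phi|$ together with \eqref{eq:J} and \eqref{eq:phi}. Since $\Prob[\cG]\to1$, the integral in \eqref{eq:smooth} is $\op(1)$. Letting $T\to\infty$ proves $\Delta_n=\op(1)$.

On the event $\Delta_n\le\delta$ we have $H_n^{-1}(a-\delta)\le\hat H_n^{-1}(a)\le H_n^{-1}(a+\delta)$, with infinite values at levels outside $(0,1)$. The atoms of $H_n$ are $\lesssim u$ by Lemma \ref{lem:scale}. Therefore
\begin{equation}\label{eq:cover}
|\Prob[\theta_0\in\mathrm{CI}]-(1-\alpha)|\lesssim\delta+u+\Prob[\Delta_n>\delta],
\end{equation}
which gives the coverage claim.\qed

\subsection*{S.4\quad Proof of Theorem \ref{thm:upper}}

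Here $s=2$. We first show that, for nonrandom $h$ with $k\ge1$,
\begin{equation}\label{eq:fixedh}
\E\Delta_n\lesssim\rho_0+\rho_1+\exp(-ck).
\end{equation}
Jensen's inequality and \eqref{eq:M} give $\rho_0\ge n^{-1/2}\gtrsim u$. Take $T=T_0\wedge\rho_0^{-1}$, so that $1/T\lesssim\rho_0$. We may assume $T\ge1$, since otherwise \eqref{eq:fixedh} is trivial.

\medskip\noindent\emph{Step 1: decay of the bootstrap characteristic function.}
Fix $t\in[1,T]$ and put $v=tu$. Since $|\partial_yg_v|\le v^2|y|/x^2$, \eqref{eq:dec} gives on $\cG$
\[
n\hat{\mathsf P}g_v\ge\sum_i\xi_i(g_v)-\hat\eps U,\qquad U=v^2\sum_ie_i^{-1}\I_{b\vee Av\le e_i\le h}.
\]
The $\xi_i(g_v)$ lie in $[0,2]$. Their sum has mean at least $c_1M(v)\ge c_1t$ by \eqref{eq:cos}. Its variance is $\lesssim t^4\rho_0^2$, by \eqref{eq:xi} with $a=Ct^2uw_0$. Chebyshev's and Chernoff's inequalities yield
\[
\Prob\Big[\sum_i\xi_i(g_v)\le c_1M(v)/2\Big]\lesssim(t^2\rho_0^2)\wedge\exp(-ct)\le t\rho_0\exp(-ct/2).
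\]
To bound $U$, let $\tau=nu\E[w_0\I_{e\le h}]$, so that $\eps\tau\le\rho_0$. The ratio $\E[e^{-1}\I_{y\le e\le h}]/\E[e^{-1}\I_{e\ge y}]$ is nonincreasing in $y\in(0,b_0]$. Since $M(v)\ge nv^2\E[e^{-1}\I_{e\ge b\vee Av}]$,
\[
\frac{\E U}{M(v)}\le\frac{\E[e^{-1}\I_{b\vee Au\le e\le h}]}{\E[e^{-1}\I_{e\ge b\vee Au}]}\lesssim\tau,
\]
where the last step is Lemma \ref{s:tail}(b) at $u$. Each summand of $U$ is at most $v$, so $\E U^2\le(\E U)^2+v\E U$. Also $v/M(v)\le u$. As $U$ is $\mathcal D$-measurable,
\[
\Prob[\cG,\ \hat\eps U>c_1M(v)/4]\lesssim\eps^2(\tau^2+\tau u)\lesssim\rho_0^2.
\]
On $\cG$ and outside these two exceptional events, $n\hat{\mathsf P}g_v\ge c_1t/4$. The bootstrap version of \eqref{eq:sym} then gives $|\hat\phi(v)|^{n-1}\le\exp(-ct)$.

\medskip\noindent\emph{Step 2: integration.}
By \eqref{eq:J}, \eqref{eq:phi} and the Cauchy--Schwarz inequality, $n\E[|(\hat\phi-\phi)(tu)|\I_\cG]\lesssim(t+t^2)\rho_0$. Use $|\hat\phi^n-\phi^n|\le n|\hat\phi-\phi|(|\hat\phi|\vee|\phi|)^{n-1}$ outside the exceptional events, and the bound $2$ on them. For $0<t\le T$ this gives
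\[
\E\big[|\hat\phi(tu)^n-\phi(tu)^n|\I_\cG\big]\lesssim(t+t^2)\rho_0\exp(-ct)+\rho_0^2\I_{t\ge1}.
\]
The integral of the right side against $\dd t/t$ is $\lesssim\rho_0+\rho_0^2\log(1/\rho_0)\lesssim\rho_0$. With \eqref{eq:smooth} and Lemma \ref{s:lin}, this proves \eqref{eq:fixedh}.

\medskip\noindent\emph{Step 3: the data-driven bandwidth.}
Write $r=r_n(F,b)$. Since $r^2\ge nu^2(\E w_0)^2=1/n$, we may assume $n\ge C$. Minimality of $h^\dagger$ and Lemma \ref{s:tail}(a) give
\[
k^\dagger:=nG(h^\dagger)\asymp(h^\dagger)^{-2\beta}\gtrsim n^c.
\]
The statistic $h^{2\beta}\sum_iD_i\I_{e_i\le h}$ is nondecreasing in $h$. Its mean is at least $4^\beta$ at $2h^\dagger$ and at most $4^{-\beta}$ at $h^\dagger/4$. By Chernoff's inequality, $\hat h\in\{h^\dagger/2,h^\dagger,2h^\dagger\}$ outside an event of probability $\lesssim\exp(-cn^c)\lesssim r$.

Because $w$ is nonincreasing, $W(x)\ge w(x)F(x)$. Together with doubling, this gives
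\begin{equation}\label{eq:W}
W(2x)\le(1+K)W(x),\qquad\E[w^2e^{-1}\I_{x<e\le2x}]\le KW(x)^2/G(x).
\end{equation}
So the right side of \eqref{eq:rate} grows by at most a constant factor when $h^\dagger$ is halved or doubled. At each of the three bandwidths $\eps\vee\eps_1\lesssim k^{-1/2}$, and hence $\rho_0+\rho_1\lesssim r$. Summing \eqref{eq:fixedh} over the three bandwidths proves $\E\Delta_n\lesssim r$. For coverage, take $\delta=r^{1/2}$ in \eqref{eq:cover} and use Markov's inequality.

\medskip\noindent\emph{Step 4: the explicit bounds.}
Let $b\le h^\dagger$. The first term of $r^2$ is $(nuW(h^\dagger))^2/k^\dagger\le(1+nuF(b))^2/k^\dagger$. The second is at most $u+nu^2F(b)$. The third is $\lesssim(1/k^\dagger)\wedge(u/h^\dagger)^2$ by \eqref{eq:kappa}. Lemma \ref{s:tail}(c) now gives the last display of the theorem.

If $b=0$, then $nuW(h^\dagger)\le1\wedge nuF(h^\dagger)\lesssim1\wedge(uk^\dagger/h^\dagger)$. Therefore
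\[
r^2\lesssim u+\min\{1/k^\dagger,\ (k^\dagger)^{1+1/\beta}/n\}\lesssim n^{-\beta/(2\beta+1)}.
\]
This completes the proof.\qed

\subsection*{S.5\quad Proof of Theorem \ref{thm:lower}}

Within $\mathcal P(F)$, the quantities $G$, $M$, $u$ and $w$ differ from those of $F$ by at most a factor of two. The bandwidth $h^\dagger$ moves by a bounded number of dyadic steps. By \eqref{eq:W}, Theorem \ref{thm:upper} gives the upper bound.

For the lower bound, take $X=e$, and set $Y=0$ when $D=0$. Under $P_0$, let $e\sim F$ and let treated outcomes be Bernoulli$(1/10)$. The quantities $\E$, $u$, $w$ and $\B$ refer to $P_0$.

\begin{slem}\label{s:sep}
Let $P_1$ have binary outcomes, weight distribution $F_1$ and regression function $\mu_1$, where
\[
\mu_1(x)F_1(\dd x)=(1/10+g(x))F(\dd x),\qquad g\ge0.
\]
Put $R=nu\E[wg]$. If $n\ge C$, $\sup g\le c$ and $R\le c$, then the Kolmogorov distance between $H_n$ under $P_0$ and under $P_1$ is $\gtrsim R$.
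\end{slem}

\begin{proof}
Let $\mathsf H_j$ and $\Phi_j$ be the distribution and characteristic functions of $nu(\hat\theta_{n,b}-\theta_0(P_j)-\B)$ under $P_j$. Let $\varphi_j$ be the characteristic function of $Z$ under $P_j$. For $t\in[1,2]$ and $v=tu\le1$, put
\[
d=\varphi_1(v)-\varphi_0(v)=\E\big[ge(\exp(\ii v/e)-1)\I_{e\ge b}\big].
\]
Since $\theta_0(P_1)-\theta_0(P_0)=\E g$, we have $\Phi_1/\Phi_0=\exp\Lambda$ with $\Lambda(t)=n\log(1+d/\varphi_0(v))-\ii nv\E g$. Now $|d|\le v\E g$ and $|\varphi_0(v)-1|\le v/10$. For small $\sup g$ it follows that
\[
|\Lambda-n(d-\ii v\E g)|\le nv^2\E g\,(1/9+C\E g)\le nv^2\E g/8.
\]
Using $w\ge u$ and the bound on $f$, we get $|\Lambda|\lesssim R$.

The function $\zeta(z)=1-\cos z+z-\sin z$ satisfies $\zeta(z)\ge(z\wedge z^2)/3$ for $z\ge0$. Hence
\[
-(\mathrm{Re}+\mathrm{Im})(d-\ii v\E g)=\E\big[g\{v\I_{e<b}+e\zeta(v/e)\I_{e\ge b}\}\big]\ge\frac v3\E[g(w\vee v)].
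\]
Therefore $-(\mathrm{Re}+\mathrm{Im})\Lambda\ge(1/3-\sqrt2/8)R\ge R/8$. Fix a smooth probability density $\kappa$ supported in $[1,2]$. For small $R$,
\begin{equation}\label{eq:sep}
\Big|\int\kappa(t)\Big(\frac{\Phi_1(t)}{\Phi_0(t)}-1\Big)\dd t\Big|\ge\frac R{8\sqrt2}-CR^2\gtrsim R.
\end{equation}

It remains to convert \eqref{eq:sep} into a bound on distribution functions. On $[1,2]$ we have $\mathrm{Re}\,\varphi_0(v)\ge1-M(v)/(10n)\ge1-0.4/n$, so $|\Phi_0|\gtrsim1$. By \eqref{eq:trunc},
\[
|\Phi_0'(t)|\le nu\E\big[|Z-m|(2\wedge v|Z-m|)\big]\lesssim1+nu^2\lesssim1.
\]
Thus $t\kappa(t)/\Phi_0(t)$ and its derivative are bounded in $L^2$. By Plancherel's theorem and the Cauchy--Schwarz inequality, its Fourier transform has $L^1$ norm $\lesssim1$. Since
\[
(\Phi_1-\Phi_0)(t)=-\ii t\int\exp(\ii tz)(\mathsf H_1-\mathsf H_0)(z)\dd z,
\]
Fubini's theorem bounds the left side of \eqref{eq:sep} by $C\sup_z|\mathsf H_1(z)-\mathsf H_0(z)|$.
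\end{proof}

We construct two alternatives. In both, $\eta>0$ is a small constant.

\medskip\noindent\emph{Perturbing the weights.}
Let $g=\eta w/(n\E w^2)^{1/2}$. Since $n\E w^2\ge1/(nu^2)\gtrsim1$, we have $\sup g\lesssim\eta$. Set
\[
\frac{\dd F_1}{\dd F}=\frac{1+10g}{1+10\E g},\qquad\mu_1\equiv\frac1{10}+\E g.
\]
Then $P_1\in\mathcal P(F)$. The likelihood ratio of one observation is $1+O(g+\E g)$, so $n\chi^2\lesssim\eta^2$. Here $R^2=\eta^2nu^2\E w^2$, which is $\eta^2$ times the second term of \eqref{eq:rate}.

\medskip\noindent\emph{Perturbing the outcomes.}
For $j\ge0$ with $h_j=2^jh^\dagger\le1$, put $W_j=W(h_j)$ and $G_j=G(h_j)$. Let $V^2=\sum_jW_j^2/G_j$. Take a smooth $\vartheta$ with $\I_{[0,1]}\le\vartheta\le\I_{[0,2]}$ on $[0,\infty)$, and define
\[
g(x)=\sum_ja_j\vartheta(x/h_j),\qquad a_j=\frac{\eta W_j}{\sqrt n\,VG_j}.
\]
Set $F_1=F$ and $\mu_1=1/10+g$. We have $\sum_ja_j^2nG_j=\eta^2$. By Lemma \ref{s:tail}(a),
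\[
a_j\le\eta(nG_j)^{-1/2}\lesssim\eta2^{-j/2}(h^\dagger)^\beta.
\]
So $g$ is constant on $(0,h^\dagger]$ and $\sup g\lesssim\eta(h^\dagger)^\beta$, which gives Assumption \ref{a:smooth}. The $\beta$-H\"older norm of $g$ is $\lesssim\sum_ja_jh_j^{-\beta}\lesssim\eta$. The same lemma gives $G(2h_{j\wedge l})\lesssim2^{-|j-l|/2}(G_jG_l)^{1/2}$, and hence
\[
n\chi^2\lesssim n\E[eg^2]\lesssim\sum_{j,l}2^{-|j-l|/2}a_j(nG_j)^{1/2}a_l(nG_l)^{1/2}\lesssim\eta^2.
\]
Finally, $R\ge nu\sum_ja_jW_j=\eta\sqrt n\,uV$. By \eqref{eq:W}, $nu^2V^2$ dominates the first and third terms of \eqref{eq:rate}, up to a constant.

\medskip
For a small fixed $\eta$, both alternatives lie in $\mathcal P(F)$ and have $n\chi^2\le1$, and one of them has $R\gtrsim r_n(F,b)$. If $R$ exceeds the constant in Lemma \ref{s:sep}, reduce $\eta$ until equality holds. Lemma \ref{s:sep} and (T4) finish the proof.\qed

\subsection*{S.6\quad Proof of Theorem \ref{thm:sub}}

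Take $X=e$ and Bernoulli$(1/10)$ treated outcomes, so that $\theta_0=1/10$ for every weight distribution. Fix a small $\lambda<1/L$. Let $\sigma_+$ and $\sigma_-$ be the restrictions of $F$ to $(\lambda u,L\lambda u]$ and $(\lambda^2u/L,\lambda^2u]$, each rescaled to have mass $\eta F(u)$. Put $\sigma=\sigma_+-\sigma_-$. By Lemma \ref{s:tail}(a) and doubling, $|\dd\sigma/\dd F|\le1/2$ when $\eta$ is small enough given $\lambda$.

Let $F_0$ and $F_1=F_0+\sigma$ be any two weight distributions with densities in $[1/2,2]$ with respect to $F$. Let $H_{n,0}$ and $H_{n,1}$ be the corresponding error distributions. Put $a_\pm=\frac1{10}\int x\,\dd\sigma_\pm$. By construction and Lemma \ref{s:tail}(c),
\[
\eta\lambda\,nG(u)\lesssim na_+\lesssim\eta,\qquad a_-\le\lambda a_+.
\]
The two laws of $(D,DX,DY)$ have $\chi^2\lesssim a_+$. Indeed, the treated units contribute at most $\int x\,\dd|\sigma|$, and the single atom $D=0$ contributes $O(a_+^2)$.

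The laws of $Z$ differ by $a_+(N_+-\delta_0)-a_-(N_--\delta_0)$. Here $\delta_0$ is the point mass at zero, $N_\pm$ are probability measures, and $N_+$ is supported on $[1/(L\lambda u),\infty)$. Under $F_0$, let $S'=u\sum_{i<n}(Z_i-\theta_0)$ and $\Pi(z)=\Prob[S'+u(z-\theta_0)\le0]$. Expand the $n$-fold product measure. The terms of order two and higher have total variation $\lesssim(na_+)^2$, and $\Pi$ is nonincreasing. Hence
\begin{equation}\label{eq:sign}
H_{n,0}(0)-H_{n,1}(0)\ge na_+\big\{\Pi(0)-\Pi(1/(L\lambda u))-\lambda-Cna_+\big\}.
\end{equation}

The scale $u$ of $F$ is within a factor of two of that of $F_0$. Split each $Z_i\ge0$ at $1/u$. By \eqref{eq:trunc}, the centered small parts contribute variance $\lesssim1$ to $S'$, and the centered large parts contribute at least $-C$. So the negative part of $S'$ satisfies $\E(S'_-)^2\lesssim1$, which gives $\Pi(1/(L\lambda u))\lesssim\lambda^2$. The anti-concentration bound of Lemma \ref{lem:scale} gives $\E S'_-=\E|S'|/2\gtrsim1$ for $n\ge C$. Therefore
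\[
\Pi(0)\ge\Prob[S'<0]\ge(\E S'_-)^2/\E(S'_-)^2\gtrsim1.
\]
None of these constants depends on $\lambda$ or $\eta$. Choose $\lambda$ small, and then $\eta$ small. The right side of \eqref{eq:sign} is then $\gtrsim nG(u)$, and $n\chi^2\le1$. Applying (T4) with $F_0=F$ proves the first claim.

For the second, we may assume $\tilde H_n(0)\in[0,1]$. Choose $n_j\to\infty$ so fast that the corresponding measures $\sigma_j$ have disjoint supports. Let $F_\iota=F+\sum_j\iota_j\sigma_j$, where the $\iota_j$ are independent Bernoulli$(1/2)$ variables. Each $F_\iota$ has density in $[1/2,3/2]$ with respect to $F$. Apply the two-point bound conditionally on all coordinates other than $\iota_j$. It shows that the risk at sample size $n_j$, averaged over $\iota$, is bounded away from zero. By the reverse Fatou lemma, the limit superior of the risk is positive for some $\iota$.\qed

\subsection*{S.7\quad Proof of Proposition \ref{prop:est}}

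Work on the event in Assumption \ref{a:first}(i), and write $\delta=\delta_n$. A prime marks a quantity computed with estimated weights. Call a unit \emph{borderline at} $x\in\{b,h\}$ if $|e_i-x|\le2\delta x$. For large $n$, only such units can cross $x$. By Assumption \ref{a:first}(ii), a unit is borderline at $x$ with probability $\lesssim\delta F(x)$.

Units borderline at $b$ change $nu\hat\theta'_{n,b}$ by $\Op(\delta nuF(b))$, which is $\op(1)$ by Lemma \ref{s:tail}(c). Since $\sqrt n\,u\lesssim1$,
\begin{equation}\label{eq:two}
nu(\hat\theta'_{n,b}-\theta_0-\B)=u\sum_i(Z_i-m+\psi_i)+\op(1).
\end{equation}

Consider the three sums
\[
\frac\Gamma k,\qquad\frac1k\sum_{j\in\mathcal N}\mathbf p(e_j/h)Y_j,\qquad\frac1k\sum_{j\in\mathcal N}\mathbf p(e_j/h)(\I_{Y_j\le\cdot}-\mathsf O),
\]
the last in the norm $\|\cdot\|$. Each is $\Op(1)$ and changes by $\Op(\delta)$ when the weights are estimated. Indeed, the summand of a non-borderline unit changes by at most $C\delta(1+Y_j^2)$, and the sum of $1+Y_j^2$ over treated units borderline at $h$ has mean $\lesssim\delta k$. As $\lambda_{\min}(\Gamma/k)\ge c$ on $\cG$, the coefficients of $\hat\mu(x)$ and $\tilde Q_x-\mathsf O$, viewed as polynomials in $x/h$, are also $\Op(1)$ and change by $\Op(\delta)$. By Lemma \ref{s:lp} and the projection bound in its proof,
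\begin{equation}\label{eq:est}
\sup_{x\le h}\|\hat Q'_x-\mathsf O\|=\Op(1),\qquad\max_{i:e_i\vee\hat e_i\le h}\|\hat Q'_{\hat e_i}-\hat Q_{e_i}\|=\op(1).
\end{equation}
Since $b/h\to0$, we also have $nu(\hat\B'-\hat\B)=\Op(\delta nuF(b))=\op(1)$. So $nu(\hat\B'-\B)=\op(1)$.

\medskip\noindent\emph{Case 1: $\E[1/e]=\infty$.}
From $1\ge nu^2\E[e^{-1}\I_{e\ge b\vee u}]$ we get $nu^2\to0$. The terms involving $\psi$ and $\hat\psi$ are therefore negligible, both in \eqref{eq:two} and in the bootstrap. So is the last term of \eqref{eq:phi}, because $\hat m'=\Op(1)$ by \eqref{eq:est}.

A relative change of size $\delta$ in $x$ changes $xf(tuy/x)$ by at most $C\delta(t+t^2)u(1\wedge u/x)(1+y^2)$. It changes $f(tuy/x)$ by at most this amount divided by $x$. By \eqref{eq:est} and $nu\E w_0=1$, the non-borderline units contribute $(t+t^2)\op(1)$ to $n(\hat J'-\hat J)(tu)$, uniformly in $t$. Units borderline at $x$ contribute $(t+t^2)\Op(\delta nuw_0(x)F(x))=(t+t^2)\Op(\delta)$.

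The proof of Theorem \ref{thm:valid} now applies. By Lemma \ref{lem:scale}, the $\op(1)$ remainders affect neither the Kolmogorov distance nor the coverage in the limit.

\medskip\noindent\emph{Case 2: $\E[1/e]<\infty$.}
Now $nu^2$ is bounded away from zero. Put $\zeta_i=D_iY_i/e_i+\psi_i$. By \eqref{eq:two}, $\sqrt n(\hat\theta'_{n,b}-\theta_0-\B)$ converges to a centered Gaussian law with variance $\mathrm{Var}(\zeta_1)>0$. By \eqref{eq:est} and $h\to0$,
\[
\E^\star(Z^{\star\prime}+\hat\psi_I-\zeta_I)^2\le\op(1)+\frac{\Op(1)}n\sum_i\Big(\frac1{e_i}+\frac{D_iY_i^2}{e_i^2}\Big)\I_{e_i\le2h}=\op(1).
\]
Our centered bootstrap sum, divided by $\sqrt n$, is thus $\op(1)$-close in conditional $L^2$ to the ordinary bootstrap sum of the $\zeta_i$. The latter is consistent for i.i.d.\ variables with finite variance (Bickel and Freedman, 1981, Theorem 2.1). The limit is continuous, so both conclusions follow.\qed

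\subsection*{S.8\quad Proof of Corollary \ref{cor}}

Write $\gamma=\gamma_0$ and $h=h^\dagger\asymp n^{-1/(2\beta+\gamma)}$. Splitting into intervals $(x,Lx]$ and using Lemma \ref{s:tail}(a) gives $\E[e^{-j}\I_{y<e\le z}]\asymp\int_y^zx^{\gamma-2-j}\dd x$ for $j=1,2,3$ and $Ly\le z\le1$.

Let $\gamma<2$. Then $M(v)\asymp nv^2(b\vee v)^{\gamma-2}$ for $v\le b_0$, so $nu^2\asymp\bar b^{2-\gamma}$ and $b\vee u\asymp\bar b$. If $b\le h$, then $W(h)\asymp\E w^2\asymp\bar b^{\gamma-1}$. The first two terms of \eqref{eq:rate} have orders $(\bar b/h)^\gamma$ and $\bar b$. By \eqref{eq:kappa}, the third is $\lesssim1/(nh^\gamma)\le(\bar b/h)^\gamma$. If $b>h$, the first term has order $(\bar b/h)^{2-\gamma}\ge1$.

Let $b=0$ and $\gamma=2$. Then $u\asymp(n\log n)^{-1/2}$, $W(h)\asymp u\log n$ and $\E w^2\asymp u$. The first two terms have orders $1/(nh^2)$ and $nu^3$. The third is dominated by the first, by \eqref{eq:kappa}.

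Let $b=0$ and $\gamma>2$. Then $u\asymp n^{-1/2}$ and $W(h)\asymp uh^{\gamma-2}$. The three terms have orders
\[
n^{-1}h^{\gamma-4},\qquad n^{-1}\int_u^1x^{\gamma-4}\dd x,\qquad n^{-1}\int_h^1x^{\gamma-5}\dd x.
\]
Evaluating the integrals gives the remaining cases. For $3\le\gamma<4$, the first term dominates both the second and $n^{-(\gamma-1)/2}$.\qed

\end{document}
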